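# Global Convergence of Noisy Gradient Descent for Matrix Product States, With and Without Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trainability of tensor-network models is usually judged by the size of their gradients at a random point. By this criterion, matrix product states (MPS) are untrainable with global loss functions and trainable with local ones. Here we analyze the whole training process, from an arbitrary initial point. For the global fidelity loss, we prove that noisy gradient descent on its regularized logarithm learns every uniformly primitive MPS to infidelity $\epsilon$ in a number of steps polynomial in the system size and in $1/\epsilon$, although the loss has a barren plateau. For every local loss, we prove that the continuous-time training dynamics has a spectral gap independent of the system size at every temperature. It follows that the algorithm reaches the global optimum to any fixed accuracy per site in polynomial time, for every one-dimensional local Hamiltonian.

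---

Tensor networks were developed to describe quantum many-body states, and they now also serve as classifiers and generative models [1,2]. In both roles their parameters are found by minimizing a nonconvex function, often by following its gradient. Whether this succeeds for a large network is a basic question for the whole approach.

Most rigorous work on this question concerns barren plateaus, that is, gradients that are exponentially small at a random point [3]. Liu, Yu, Duan and Deng showed that unitarily embedded MPS have a barren plateau for the global fidelity loss, and none for a local loss [4]. They concluded that gradient methods are inefficient in the first case and efficient in the second. Their variance estimates were later extended to extensive Hamiltonians and sequential circuits [5,6]. Such estimates describe only the first step of training.

More recent work studies critical points. Zhang *et al.* excluded poor local minima for a single local term, and for sums of terms under a compatibility condition [7]. For representable targets, Furman *et al.* showed that minimum-norm local minima of tree tensor networks are global [8], following a result for Tucker decompositions [9]. They also found saddle points of high order, to which the usual escape theorems do not apply. Stalling at rank-deficient models has been observed numerically [10], and convergence rates are known near the target [11]. Polynomial algorithms of other kinds exist, based on sequential decompositions [12] or dynamic programming [13]. To our knowledge, no polynomial-time global guarantee was known for gradient descent on all the tensors of an entangled MPS, for either kind of loss. In this paper we prove one for each.

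***Notations and framework.***—Let $d\ge2$ be the physical dimension, $D$ the bond dimension, and $q=dD$. We use the unitary embedding of Ref. [4] with open boundaries. The parameters are $U=(U_1,\dots,U_n)\in \mathrm U(q)^n$. Each $U_k$ defines an isometry $V_k=U_k(|0\rangle\otimes 1):\mathbb C^D\to\mathbb C^d\otimes\mathbb C^D$, and
$$|\psi(U)\rangle=V_n\cdots V_1|0\rangle\in(\mathbb C^d)^{\otimes n}\otimes\mathbb C^D ,\tag{1}$$
where each factor acts on the current bond. Every normalized open-boundary MPS $|\phi\rangle$ of bond dimension at most $D$ occurs as $|\psi\rangle=|\phi\rangle|0\rangle$ [14].

Gradients are anti-Hermitian matrices, defined through $U_k\to e^{tX}U_k$ and the Frobenius inner product. For an objective $\mathcal E$, *noisy gradient descent* updates all sites simultaneously by
$$U_k\leftarrow \exp(-\eta\beta\,\nabla_k\mathcal E)\,U_k\,\Xi_k .\tag{2}$$
The $\Xi_k$ are independent increments, over time $\eta$, of the Brownian motion on $\mathrm U(q)$ generated by the Laplacian $\Delta$. This is the Riemannian Langevin algorithm [15]. It discretizes the diffusion with generator $\Delta-\beta\nabla\mathcal E\cdot\nabla$, whose stationary law is the Gibbs measure $\mu\propto e^{-\beta\mathcal E}dU$. Throughout, $C_0$ denotes an absolute constant.

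***Convergence for global loss functions.***—The global loss of Ref. [4] is
$$\mathcal L_g=1-F,\qquad F=|\langle\psi(U)|\phi,0\rangle|^2 .\tag{3}$$
It has a barren plateau: by Eq. (S3), the Haar average of $\|\nabla_k\mathcal L_g\|^2$ is at most $4d^{1-n}$.

Descending on $-\log F$ follows the same gradient with the learning rate divided by $F$. Logarithmic losses are known to allow larger gradients [16], but this does not remove any saddle point. To keep the logarithm finite, we use
$$\mathcal E=-\log F_\delta,\qquad F_\delta=\prod_{k=1}^n(1+\delta\,\mathbb H_k)\,F ,\tag{4}$$
where $\mathbb H_k$ is the Haar average over $U_k$. This is a dropout regularization, and its rate $\delta$ will be inverse polynomial. The average $\mathbb H_k$ replaces $V_k(\cdot)V_k^\dagger$ by $\mathrm{Tr}(\cdot)\,1/q$, so $\nabla\mathcal E$ is computed by an efficient contraction.

Write the target in canonical form, $|\phi\rangle=B_n\cdots B_1$, with isometries $B_k:\mathbb C^{\chi_{k-1}}\to\mathbb C^d\otimes\mathbb C^{\chi_k}$ and $\chi_0=\chi_n=1$. Its transfer channels are $\mathcal B_k(\rho)=\mathrm{Tr}_d\,B_k\rho B_k^\dagger$. For $m\geq1$ and $0<a\le1$, we call the target *$(m,a)$-primitive* if
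$$\mathcal B_{k+m}\circ\cdots\circ\mathcal B_{k+1}(\rho)\ge a\cdot 1\tag{5}$$
for all states $\rho$ and all $0\le k\le n-m$. MPS generated by one normal tensor, such as the AKLT state, satisfy this with $m$ and $a$ independent of $n$. For fixed $d$ and $D$, a Haar-random target satisfies it with high probability, with constant $m$ and $a\ge n^{-O(1)}$ (see the remark after Lemma 5).

**Theorem 1.** *Let $|\phi\rangle$ be $(m,a)$-primitive with all $\chi_k\le D$, and let $\epsilon,p\in(0,1)$. There are parameters*
$$\delta^{-1},\ \beta,\ \eta^{-1},\ N\ \le\ \Big(\frac{n\,q^m}{a\,\epsilon\,p}\Big)^{C_0}\tag{6}$$
*such that noisy gradient descent on $-\log F_\delta$, started at any point, satisfies*
$$\Pr\Big(\min_{t\le N}\mathcal L_g(U^{(t)})\le\epsilon\Big)\ge1-p .\tag{7}$$

*Proof.* The full proof is in Sec. II of the Supplementary Material. We first show that a small gradient of $\log F$ forces $F\approx1$, provided the overlap matrices between the right parts of the model and of the target are well conditioned. This is a quantitative counterpart of the rank criterion of Ref. [8]. We then construct a vector field at each site that never decreases $F$ and has a large divergence wherever that site spoils the conditioning. The time-averaged law of the dynamics is nearly stationary, in the sense of Ref. [17]. Integrating the field by parts against this law shows that poor conditioning is rare, however weak the noise is. The noise can therefore be lowered until the gradient is small enough. ∎

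Thus the barren plateau of Ref. [4] does not prevent efficient gradient-based training. No warm start or excess bond dimension is needed, and the exponent of $n$ does not depend on $d$, $D$ or $m$. The theorem also covers the open-boundary version of the Kullback–Leibler loss in the numerics of Ref. [4], which is $-\frac12\log F$ for a product target.

***Convergence for local loss functions.***—Let $\rho_j$ be the reduced state of $|\psi\rangle$ on sites $j,\dots,j+r-1$. A *local loss* is a function
$$\mathcal L_l=\sum_{j=1}^{n-r+1}\ell_j(\rho_j),\tag{8}$$
where each $\ell_j$ is smooth, takes values in $[0,1]$, and has first and second derivatives bounded by one with respect to the trace norm. The choice $\ell_j(\rho)=\mathrm{Tr}(\hat O_j\rho)$ with $0\le\hat O_j\le1$ gives the energy of any local Hamiltonian, up to a shift and a rescaling. We assume no energy gap, frustration-freeness or translation invariance.

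**Theorem 2.** *There are constants $C,C'$, depending only on $d,D,r$, with the following properties. For every $n$, every local loss and every $\beta\ge1$, the measure $\mu\propto e^{-\beta\mathcal L_l}dU$ satisfies*
$$\mathrm{Var}_\mu(f)\le e^{C\beta}\,\mathbb E_\mu\|\nabla f\|^2\tag{9}$$
*for all smooth $f$. Moreover, let $\epsilon,p\in(0,1)$ and $\beta=C'\epsilon^{-1}\log(2/\epsilon)$. There are $\eta^{-1},N\le(n/p)^{C_0}e^{C\beta}$ such that noisy gradient descent on $\mathcal L_l$, started at any point, satisfies*
$$\Pr\big(\mathcal L_l(U^{(N)})\le\min\mathcal L_l+\epsilon n\big)\ge1-p-e^{-n}.\tag{10}$$

*Proof.* The full proof is in Sec. III of the Supplementary Material. The difficulty is that $\mathcal L_l$ is not local in the parameters: changing one unitary can change it by order $n$. Ref. [4] showed that the influence of a unitary decays with distance under the Haar measure. We show that it remains short-ranged under $\mu$ at every temperature. Next, Kirwan's theorems on moment maps imply that the blocks of unitaries with given incoming and outgoing bond states form a connected set. We use this to splice two configurations together and move the splice along the chain at bounded cost. These paths, in the spirit of Ref. [18], are combined with a martingale decomposition of the variance [19] to give Eq. (9). A volume estimate then gives Eq. (10). ∎

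Equation (9) says that the relaxation time of training does not grow with the system size. Its exponential dependence on $\beta$ cannot be removed in general. For $D=1$ and two qubits, the observable $1-|00\rangle\langle00|-\frac12|11\rangle\langle11|$ has a strict, non-global local minimum at $|11\rangle$. A smooth cutoff around this state shows that the constant in Eq. (9) is at least $e^{\Omega(\beta)}$.

***Discussion and conclusion.***—The results have several limitations. Both theorems use open boundaries, whereas Ref. [4] uses periodic ones. Theorem 1 uses gradients obtained by contraction, so it does not remove the cost of estimating small gradients by quantum measurements. It excludes targets with long-range order, such as the GHZ state, and for $m=\Theta(\log D)$ its dependence on $D$ is quasipolynomial. We have not optimized the exponents.

In summary, noisy gradient descent provably trains MPS with both global and local losses. For local losses, this establishes the trainability anticipated in Ref. [4] at every fixed accuracy per site. For the global loss, it shows that the inference from a barren plateau to exponential training time fails for generic MPS targets.

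---

# Supplementary Material

## I. Details of proof techniques

### A. Calculus on the unitary group

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Densities are taken with respect to the Haar measure unless stated otherwise. An orthonormal basis $G_\alpha$ of the anti-Hermitian $q\times q$ matrices satisfies
$$\sum_\alpha G_\alpha MG_\alpha=-(\mathrm{Tr}M)\,1,\qquad\sum_\alpha|\mathrm{Tr}\,G_\alpha M|^2=\|M\|^2.\tag{S1}$$
Fix a site $k$ and put $V=V_k$. For a $q\times D$ matrix $M$ define $[M]=MV^\dagger-VM^\dagger$, so that $\|[M]\|\le2\|M\|$. For fixed $M$ and $M'$,
$$\begin{gathered}\nabla_k\,2\mathrm{Re}\,\mathrm{Tr}(V^\dagger M)=[M],\qquad \Delta_k\mathrm{Tr}(V^\dagger M)=-q\,\mathrm{Tr}(V^\dagger M),\\ [M]\cdot[M']=2\mathrm{Re}\,\mathrm{Tr}(M^\dagger M'-V^\dagger MV^\dagger M').\end{gathered}\tag{S2}$$

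Call $f$ a *positive form* at site $k$ if $f=\sum_i|\mathrm{Tr}(V^\dagger M_i)|^2$ with the $M_i$ independent of $U_k$. Then $\mathbb H_kf=\sum_i\|M_i\|^2/q$. Equations (S1), (S2) and the Cauchy–Schwarz inequality give
$$f\le q^2\,\mathbb H_kf,\qquad\|\nabla_kf\|^2\le4qf\,\mathbb H_kf,\qquad\Delta_kf=2q(\mathbb H_kf-f).\tag{S3}$$
The fidelity, its partial Haar averages, and their nonnegative combinations are positive forms at every site.

For $0<\delta\le1$ we have $F_\delta\ge\delta^nd^{-n}/D>0$ and $\mathbb H_kF_\delta\le(2/\delta)F_\delta$. By Eq. (S3), changing any two unitaries multiplies $F_\delta$ by at most $4q^4\delta^{-2}$. Along a unit-speed one-parameter subgroup at one site, $F_\delta$ and its derivatives are trigonometric sums with frequencies at most $2$. Bernstein's inequality therefore bounds the first and second partial derivatives of $F_\delta$ by $16q^4\delta^{-2}F_\delta$. Hence $\nabla\log F_\delta$ is bounded and Lipschitz, with constants polynomial in $n,q,1/\delta$.

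### B. The diffusion and its discretization

**Lemma 1.** *Let $\mathcal E$ be smooth, with $\nabla\mathcal E$ bounded by $A$ and $A$-Lipschitz, where $A,\beta\ge1$. Let $\nu_t$ be the law of the diffusion started at any fixed point.*

*(a) $H:=\mathrm{KL}(\nu_1\|\mu)$ is at most polynomial in $n,q,\beta,A$.*

*(b) The average $\nu=T^{-1}\int_1^{1+T}\nu_t\,dt$ satisfies $I:=\mathbb E_\nu\|\nabla\log(d\nu/d\mu)\|^2\le H/T$.*

*(c) Given $T$ and $\epsilon'>0$, there is a step $\eta$, with $1/\eta$ polynomial in $n,q,\beta,A,T,1/\epsilon'$, such that the following hold. The algorithm and the diffusion can be coupled to agree at all times in $\eta\mathbb N\cap[0,T+2]$ with probability at least $1-\epsilon'$. In any given time interval of length at most $\eta$, the displacement of the diffusion is at most $\epsilon'$ with probability at least $1-\epsilon'$.*

*Proof.* For fixed $X$, the process $e^{tX}U\Xi_t$ has generator $\Delta+X\cdot\nabla$, because $\Delta$ is bi-invariant. By Girsanov's theorem, two processes with this noise, the same starting point and drifts $b,b'$ have relative entropy $\frac14\mathbb E\int\|b-b'\|^2dt$.

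(a) Let $X$ be a shortest logarithm of an independent Haar element, so that $\|X\|\le\varrho:=\pi\sqrt{nq}$. Then $e^XU\Xi_1$ is Haar distributed. Convexity of relative entropy gives $\mathrm{KL}(\nu_1\|\mathrm{Haar})\le(\beta A+\varrho)^2/4$. Replacing the Haar measure by $\mu$ adds at most $\beta A\varrho$.

(b) The relative Fisher information of $\nu_t$ equals $-\frac d{dt}\mathrm{KL}(\nu_t\|\mu)$, and it is convex in the measure.

(c) Interpolate each step of Eq. (2) by $e^{tX}U\Xi_t$ with $X=-\beta\nabla\mathcal E(U)$. For both processes, the mean square displacement within a step is $O(\eta^2\beta^2A^2+nq^2\eta)$. Their relative entropy is at most $\beta^2A^2(T+2)$ times this. Now apply the inequalities of Pinsker and Markov. ∎

## II. Proof of theorem 1

### A. Small gradients and well-conditioned overlaps imply high fidelity

Let $|\psi_k\rangle=V_k\cdots V_1|0\rangle$ and $|\phi_k\rangle=B_k\cdots B_1$. Tracing out the first $k$ physical sites, put
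$$\sigma_k=\mathrm{Tr}_{1..k}|\psi_k\rangle\langle\psi_k|,\qquad L_k=\mathrm{Tr}_{1..k}|\phi_k\rangle\langle\psi_k|.$$
Define the right overlaps $R_k:\mathbb C^{\chi_k}\to\mathbb C^D$ by
$$R_n=|0\rangle,\qquad N_k=(1\otimes R_k)B_k,\qquad R_{k-1}=V_k^\dagger N_k.$$
The amplitude $c=\langle\psi|\phi,0\rangle$ satisfies
$$c=\langle\psi_k|R_k|\phi_k\rangle=\mathrm{Tr}(V_k^\dagger N_kL_{k-1}),$$
so $|c|\le\|R_k\|_\infty$. When $c\ne0$, the gradient $g=\nabla\log F$ has components $g_k=[M_k]$, where $M_k=N_kL_{k-1}/c$.

**Lemma 2.** *Suppose that $c\ne0$, $K\ge1$, and $R_k^\dagger R_k\ge|c|^2K^{-2}$ for $1\le k\le n$. Then*
$$(1-F)^2\le8nK^2\sqrt{nq}\,\|g\|.$$

*Proof.* Put $\tau_k=R_kL_k/c$. Then $V_k^\dagger M_k=\tau_{k-1}$ and $\mathrm{Tr}_d(M_kV_k^\dagger)=\tau_k$. Also $M_k=V_k\tau_{k-1}^\dagger+g_kV_k$. Hence $e_k:=\|M_k-V_k\sigma_{k-1}\|_1$ satisfies
$$\|\tau_k-\sigma_k\|_1\le e_k\le\|\tau_{k-1}-\sigma_{k-1}\|_1+\|g_k\|_1 .$$
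Since $\tau_0=R_0\langle0|/c$ and $\tau_0^\dagger|0\rangle=|0\rangle$, we have
$$\tau_0-\sigma_0=(\tau_0-\tau_0^\dagger)|0\rangle\langle0|=V_1^\dagger g_1V_1|0\rangle\langle0|.$$
It follows that $e_k\le2\sum_j\|g_j\|_1\le2\sqrt{nq}\,\|g\|$.

For $k\ge1$ let $Q_k=c(R_k^\dagger R_k)^{-1}R_k^\dagger$, and let $Q_0=\langle0|$. All these operators have norm at most $K$. The vectors $\zeta_k=\phi_k-Q_k\psi_k$ satisfy $\zeta_0=0$ and
$$\zeta_k=B_k\zeta_{k-1}+O_k\psi_{k-1},\qquad O_k=B_kQ_{k-1}-(1\otimes Q_k)V_k ,$$
with $\|O_k\|_\infty\le2K$. Moreover,
$$\mathrm{Tr}_{1..k-1}|\zeta_k\rangle\langle\psi_{k-1}|=(1\otimes Q_k)(M_k-V_k\sigma_{k-1}).$$
Taking the inner product of the recursion with $\zeta_k$ gives $\|\zeta_k\|^2\le\|\zeta_k\|\|\zeta_{k-1}\|+2K^2e_k$. Thus $\|\zeta_k\|^2\le\|\zeta_{k-1}\|^2+4K^2e_k$. Sum over $k$ and use $\langle\phi|\zeta_n\rangle=1-F$. ∎

To control $K$, define
$$s_k=\min\{\|V_k^\dagger x\|:\ x\in\mathrm{ran}\,N_k,\ \|x\|=1\},$$
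with $s_k=1$ if $N_k=0$. This number depends only on $U_k,\dots,U_n$. In terms of the adjoint channel,
$$R_{k-1}^\dagger R_{k-1}\ge s_k^2N_k^\dagger N_k=s_k^2\,\mathcal B_k^*(R_k^\dagger R_k).$$
Iterate this up to $j=\min(k+m,n)$. If $j<n$, use Eq. (5) and $\|R_j\|_\infty\ge|c|$. If $j=n$, use $R_n^\dagger R_n=1$ and the unitality of the adjoints. In both cases,
$$R_k^\dagger R_k\ge a|c|^2\prod_{i=k+1}^{\min(k+m,n)}s_i^2 .\tag{S4}$$

### B. A vector field that restores the conditioning

**Lemma 3.** *Fix $k$, all unitaries other than $U_k$, and $s\in(0,1]$. There are smooth vector fields $Z^{(i)}$ on $\mathrm U(q)$ with*
$$\|Z^{(i)}\|\le4\sqrt D,\qquad\mathrm{div}\,Z^{(i)}\ge s^{-1}\mathbf 1_{s_k\le s}-6qD,$$
*which converge pointwise to a field $Z$ satisfying $Z\cdot g_k\ge0$ wherever $F>0$.*

*Proof.* Choose a $D$-dimensional subspace containing $\mathrm{ran}\,N_k$. Write $N_kL_{k-1}=WS$, where $W$ is an isometry onto this subspace and $S\ge0$. These choices do not involve $U_k$, and they can be made measurably in the other unitaries. Put $Y=V^\dagger W$. Then $c=\mathrm{Tr}(YS)$, and the least singular value of $Y$ is at most $s_k$.

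*The first field.* Where $c=|c|e^{i\theta}\ne0$, define
$$\hat W=e^{-i\theta}W,\qquad\hat Y=e^{-i\theta}Y,\qquad\hat S=S/|c|,\qquad X=[\hat W].$$
Then $g_k=[\hat W\hat S]$ and $\|X\|\le2\sqrt D$. By Eq. (S2), $X\cdot g_k=\mathrm{Tr}\,\hat S(2-\hat Y^2-\hat Y^{\dagger2})$. We use the identity
$$2-\hat Y^2-\hat Y^{\dagger2}=(\hat Y-\hat Y^\dagger)^\dagger(\hat Y-\hat Y^\dagger)+(1-\hat Y^\dagger\hat Y)+(1-\hat Y\hat Y^\dagger).$$
With the singular value decomposition $\hat Y=\sum_iy_iu_iv_i^\dagger$, where $0\le y_i\le1$, it gives
$$X\cdot g_k\ge\sum_i(1-y_i^2)\,(u_i^\dagger\hat Su_i+v_i^\dagger\hat Sv_i)\ge0 .\tag{S5}$$
Next, $\partial_\theta X=[-i\hat W]$ and $\nabla_k\theta=\frac12[-i\hat W\hat S]$. Since $\hat Y$ is a contraction, Eq. (S2) gives
$$\mathrm{div}\,X=-2q\,\mathrm{Re}\,\mathrm{Tr}\,\hat Y+\mathrm{Re}\,\mathrm{Tr}\,\hat S(1+\hat Y^2)\ge-2qD .\tag{S6}$$

*The second field.* Let $P=Y^\dagger Y+s^2$ and $h=\log\det P$. Then $\nabla_kh=[WP^{-1}Y^\dagger]$, which has norm at most $\sqrt D/s$. Along $g_k$, with $\theta$ frozen, the derivative of $\hat Y$ is $\hat S-\hat Y\hat S\hat Y$. Therefore
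$$\nabla_kh\cdot g_k=2\sum_i\frac{y_i(1-y_i^2)}{y_i^2+s^2}\,\mathrm{Re}(u_i^\dagger\hat Sv_i).$$
We have $y/(y^2+s^2)\le1/(2s)$ and $2|u^\dagger\hat Sv|\le u^\dagger\hat Su+v^\dagger\hat Sv$. Comparison with Eq. (S5) yields
$$2s\,|\nabla_kh\cdot g_k|\le X\cdot g_k .\tag{S7}$$

To compute the Laplacian of $h$, put $t_1=\mathrm{Tr}P^{-1}$ and $t_2=\mathrm{Tr}(P^{-1}Y^\dagger Y)=D-s^2t_1$. The derivative of $P$ along $G_\alpha$ is $\partial_\alpha P=W^\dagger G_\alpha VY+\mathrm{h.c.}$ Equation (S1) gives
$$\Delta_kP=2D-2qY^\dagger Y,\qquad\sum_\alpha\mathrm{Tr}\big[(P^{-1}\partial_\alpha P)^2\big]=2t_1t_2-2t_2^2 .$$
If $s_k\le s$, then $t_1\ge1/(2s^2)$. Hence
$$\Delta_kh=2s^2t_1^2-2t_2(q-t_2)\ge\frac{\mathbf 1_{s_k\le s}}{2s^2}-2qD .\tag{S8}$$

*Their sum.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Put $X=0$ where $F=0$, and for positive integers $i$ set
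$$Z^{(i)}=\vartheta(iF)X+2s\nabla_kh .$$
Differentiating the cutoff contributes a nonnegative multiple of $X\cdot g_k\ge0$ to the divergence. The divergence bound thus follows from Eqs. (S6) and (S8). The limit $Z=X+2s\nabla_kh$ satisfies $Z\cdot g_k\ge0$ by Eq. (S7). ∎

### C. Estimates for the time-averaged law

Let $\nu$ be the average in Lemma 1(b) for $\mathcal E=-\log F_\delta$, and assume $\beta\ge4$ and $I\le1$. Probabilities and expectations in the rest of Sec. II refer to $\nu$. Write $\nu$ also for its density, and put
$$g^\delta=\nabla\log F_\delta,\qquad J=\mathbb E\|\nabla\log\nu\|^2 .$$
Integration by parts gives $I=J+\beta^2\mathbb E\|g^\delta\|^2+2\beta\,\mathbb E\,\mathrm{div}\,g^\delta$. By Eq. (S3), $\mathrm{div}\,g^\delta\ge-2qn-\|g^\delta\|^2$. Therefore
$$J\le5\beta qn,\qquad\mathbb E\|g^\delta\|^2\le10qn/\beta .\tag{S9}$$
These bounds do not depend on $\delta$. This allows us to show that the regularization is usually negligible.

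**Lemma 4.** *For $\delta\le\lambda\le1$, let $\mathcal G$ be the event $F_\lambda\le2F$. Then*
$$\Pr(\mathcal G^c)\le4n\sqrt{n\lambda}\,(q+\sqrt J).$$
*On $\mathcal G$ we have $F>0$ and $\|g_k^\delta-g_k\|\le6\sqrt q\,\delta\lambda^{-3/2}$ for every $k$.*

*Proof.* Let $f_k=\prod_{j<k}(1+\lambda\mathbb H_j)F$. It is positive almost everywhere, because $F$ is a nonzero polynomial. Put $f=f_k/\mathbb H_kf_k$ and $x=2n\lambda$. By Eq. (S3), the field $(f+x)^{-1/2}\nabla_kf$ has norm at most $2\sqrt q$, and its divergence is at least
$$2qx(f+x)^{-3/2}-2q\sqrt f\ \ge\ \frac q{\sqrt{2x}}\mathbf 1_{f\le x}-2q^2 .$$
Integration by parts bounds the expected divergence by $2\sqrt{qJ}$. Hence $\Pr(f\le x)\le4\sqrt{n\lambda}(q+\sqrt J)$. If $f>x$ for every $k$, then $F_\lambda\le(1+\frac1{2n})^nF\le2F$. This proves the first claim.

The difference $E=F_\delta-F$ is a positive form, and $E\le(\delta/\lambda)(F_\lambda-F)$ everywhere. On $\mathcal G$ it follows that
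$$E\le\delta\lambda^{-1}F,\qquad \mathbb H_kE\le4\delta\lambda^{-2}F,\qquad\mathbb H_kF\le F/\lambda.$$
Equation (S3) then gives $\|\nabla_kE\|\le4\sqrt q\,\delta\lambda^{-3/2}F$ and $\|g_k\|\le2\sqrt{q/\lambda}$. Finally, $g_k^\delta-g_k=(\nabla_kE-Eg_k)/F_\delta$. ∎

Let $w$ be a measurable function of $U_{k+1},\dots,U_n$ with values in $[1,\Theta]$. Since $w$ does not depend on $U_k$, integration by parts at site $k$ gives
$$\mathbb E[w\,\mathrm{div}\,Z^{(i)}]\le-\beta\,\mathbb E[w\,Z^{(i)}\cdot g_k^\delta]+4\sqrt D\,\Theta\sqrt I .$$
Insert the divergence bound of Lemma 3 and let $i\to\infty$. On $\mathcal G$, use $Z\cdot g_k\ge0$ and Lemma 4. Off $\mathcal G$, use Eq. (S9) and the Cauchy–Schwarz inequality. For all $s\in(0,1]$ we obtain
$$\mathbb E[w\,\mathbf 1_{s_k\le s}]\le s\,(6qD\,\mathbb Ew+\iota\,\Theta),\tag{S10}$$
where
$$\iota=4\sqrt D\Big(\sqrt I+6\beta\sqrt q\,\delta\lambda^{-3/2}+\sqrt{10\beta qn\Pr(\mathcal G^c)}\Big).$$

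Suppose that $\iota\,\Theta\le1$. Taking $s=x^{-2}$ in Eq. (S10) and integrating over $x\ge1$ gives $\mathbb E[w\,s_k^{-1/2}]\le8qD\,\mathbb Ew$. Apply this from right to left along an interval $\mathcal I$ of at most $m$ sites, each time taking $w$ to be the product so far, truncated at $\Theta$. The result is
$$\mathbb E\min\Big(\Theta,\prod_{i\in\mathcal I}s_i^{-1/2}\Big)\le(8qD)^m .\tag{S11}$$

### D. Choice of the parameters

We choose the parameters in the following order.

1. Put
$$\Theta=\frac{8n(8qD)^m}p,\qquad K=\frac{\Theta^2}{\sqrt a},\qquad\gamma=\frac{(\epsilon/2)^2}{8nK^2\sqrt{nq}},\qquad\beta=\frac{320qn}{p\gamma^2}.$$
2. Using Lemma 4 and Eq. (S9), choose $\lambda$ so that $\Pr(\mathcal G^c)\le p/8$ and the third term of $\iota$ is at most $1/(3\Theta)$.
3. Choose $\delta\le\lambda$ so that $\|g^\delta-g\|\le\gamma/2$ on $\mathcal G$ and the second term of $\iota$ is at most $1/(3\Theta)$.
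4. Using Lemma 1(a,b) and Sec. I A, choose $T$ so that $I\le1$ and the first term of $\iota$ is at most $1/(3\Theta)$.

Each choice is polynomial in the earlier ones, with absolute exponents.

By Eqs. (S4) and (S11) and Markov's inequality, the conditioning hypothesis of Lemma 2 fails with probability at most $p/8$. By Eq. (S9), $\|g^\delta\|>\gamma/2$ with probability at most $p/8$. Outside these two events and $\mathcal G^c$, Lemma 2 gives $1-F\le\epsilon/2$.

So at a uniformly random time in $[1,1+T]$, the diffusion has $\mathcal L_g\le\epsilon/2$ with probability at least $1-3p/8$. The function $F$ is $2\sqrt n$-Lipschitz. Lemma 1(c), with $\epsilon'=p\epsilon/(8\sqrt n)$, transfers this bound to the preceding iterate of the algorithm. This gives Eq. (7) with $N=\lceil(1+T)/\eta\rceil$ and proves Theorem 1. ∎

## III. Proof of theorem 2

In this section $C$ depends only on $d,D,r$ and may change from line to line. We append infinitely many Haar-distributed sites on the right and put $\ell_j=0$ for $j>n-r+1$. This leaves the law of $U_1,\dots,U_n$ unchanged.

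The bond states evolve by the channels $\sigma_k=\mathrm{Tr}_d\,V_k\sigma_{k-1}V_k^\dagger$. Let $\kappa(k,j)\le1$ be the trace-norm Lipschitz constant of the map $\sigma_k\mapsto\sigma_j$ on states. It is submultiplicative. The term $\ell_j$ depends only on $\sigma_{j-1}$ and $U_j,\dots,U_{j+r-1}$. Hence $\mathcal L_{>k}(\sigma_k;U_{>k})=\sum_{j>k}\ell_j$ is Lipschitz in $\sigma_k$ with constant
$$\Lambda_k=1+\sum_{k<j\le n}\kappa(k,j).$$
This constant depends only on $U_{>k}$, and for every $l\ge1$,
$$\Lambda_k\le l+\kappa(k,k+l)\,\Lambda_{k+l}.\tag{S12}$$

### A. Bridges and connected fibers

Put $b_0=\lceil\log_dD\rceil+1$ and $b=2b_0$.

**Lemma 5.** *(a) For each state $\sigma'$ there is a block of $b$ unitaries, called a bridge to $\sigma'$, that maps every input state to $\sigma'$.*

*(b) For a Haar-random block of length $b$, $\mathbb E\kappa^s\le Cs^{-1/C}$ for all $s\ge1$.*

*(c) There is a probability measure $\pi$ on states such that, for every input, the law of the output of a Haar-random block of length $b$ is at least $\pi/C$.*

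*Proof.* (a) Applying $|i\rangle\mapsto|i\bmod d\rangle|\lfloor i/d\rfloor\rangle$ at $b_0$ sites resets the bond to $|0\rangle$. The state $\sigma'$ has a purification on $b_0$ qudits and the bond that is a sum of at most $D$ product vectors. Its Schmidt ranks are at most $D$, so $b_0$ further isometries generate it [14].

(b) The determinant of the Choi matrix of the block is a polynomial in the real and imaginary parts of the unitaries. It is nonzero at a bridge to $1/D$. The least eigenvalue $\lambda$ of the Choi matrix is at least this determinant divided by $C$. Subtracting $\lambda\,\mathrm{Tr}(\cdot)1$ from the channel leaves a completely positive map, so $\kappa\le1-D\lambda$.

A nonzero real-analytic function on a compact connected analytic manifold has modulus below $t$ on a set of measure at most $Ct^{1/C}$. Therefore
$$\mathbb E\kappa^s\le\Pr(1-\kappa\le s^{-1/2})+e^{-\sqrt s}\le Cs^{-1/C}.$$

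(c) With input $|0\rangle$, the last $b_0$ unitaries map onto the set of states. By Sard's theorem this map has a regular point, as a map into the Hermitian matrices of unit trace. Precede this point by the reset block. There, the output and its derivative in the last $b_0$ unitaries do not depend on the input. The implicit function theorem, applied uniformly over the compact set of inputs, gives the claim with $\pi$ uniform on a small ball. ∎

*Remark.* The argument in (b) also applies to a target with Haar-random isometries and $\chi_k=\min(D,d^k,d^{n-k})$. Every window of $b$ sites can reset the bond and then prepare a state of full rank, and there are at most $C$ types of window. By a union bound, the target is $(b,(p/n)^C/C)$-primitive with probability at least $1-p$.

**Lemma 6.** *For any length and any states $\sigma,\sigma'$, the set $\mathcal F(\sigma,\sigma')$ of blocks of that length that map $\sigma$ to $\sigma'$ is connected or empty.*

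*Proof.* We use the following theorem [20]. For a Hamiltonian action of a compact connected Lie group on a compact connected symplectic manifold, the fibers of the moment map are connected, and its image meets the positive Weyl chamber in a convex set. We also use that a compact Hausdorff space is connected if it maps continuously onto a connected Hausdorff space with connected fibers.

Let $\mathrm U(D)\times\mathrm U(D)$ act on the projective space of $\mathbb C^D\otimes\mathbb C^d\otimes\mathbb C^D$. View a unit vector as a $q\times D$ matrix $M$. The moment map records its two marginals, or equivalently $M^\dagger M$ and $\mathrm{Tr}_dMM^\dagger$. Now $M^\dagger M=\sigma$ holds exactly when $M=V\sqrt\sigma$ for an isometry $V$.

For length one, $U\mapsto V\sqrt\sigma$ therefore maps $\mathcal F(\sigma,\sigma')$ onto a fiber of the moment map. The preimage of a point is a copy of $\mathrm U(1)\times\mathrm U(q-\mathrm{rank}\,\sigma)$. So $\mathcal F(\sigma,\sigma')$ is connected. It is nonempty exactly when the ordered spectra of $\sigma$ and $\sigma'$ lie in a fixed convex set.

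For a longer block, map it to its sequence of intermediate states, and map that sequence to its ordered spectra. The final image is convex. The fibers of the second map are products of unitary orbits, and those of the first are products of length-one fibers. All of these are connected. ∎

### B. Locality under the Gibbs measure

Let $z_k(\sigma)=\int e^{-\beta\mathcal L_{>k}(\sigma;\omega)}d\omega$, and let $\mu_k^\sigma$ be the corresponding probability measure on $\omega=U_{>k}$. Thus $\mu=\mu_0^{|0\rangle\langle0|}$. Fewer than $r$ terms straddle any bond. Hence, under $\mu_k^\sigma$, the conditional law of $U_{>j}$ given the earlier unitaries is within a factor $e^{\pm\beta r}$ of $\mu_j^{\sigma_j}$.

**Lemma 7.** *For each fixed $\gamma\ge1$, with $C$ also depending on $\gamma$,*
$$\Omega:=\sup_{k,\sigma,\sigma'}\log\frac{z_k(\sigma)}{z_k(\sigma')}\le C\beta,\qquad\bar\Lambda:=\sup_{k,\sigma}\|\Lambda_k\|_{L^\gamma(\mu_k^\sigma)}\le e^{C\beta}.$$

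*Proof.* Both quantities are finite, and we bound each in terms of the other.

Differentiating under the integral shows that $\log z_k$ is $\beta\bar\Lambda$-Lipschitz. Also,
$$e^{-\beta b}\int z_{k+b}(\sigma_{k+b})\,dU_{k+1}\cdots dU_{k+b}\le z_k(\sigma)\le\max z_{k+b}.$$
Restrict the integral to a ball of radius $1/\bar\Lambda$ around a bridge to a maximizer of $z_{k+b}$. This gives
$$\Omega\le C\beta+C\log\bar\Lambda .\tag{S13}$$

Conversely, under $\mu_k^\sigma$ the next $l$ unitaries have a density between $e^{-\beta l-\Omega}$ and $e^{\beta l+\Omega}$. By Lemma 5(b), there is $s\le e^{C\beta}$ such that a Haar-random block has $\mathbb E\kappa^s\le e^{-\beta b-1}$. Put
$$\theta=e^{-\beta r}/4,\qquad t=\lceil\Omega+(s+\gamma)\log(1/\theta)\rceil,\qquad l=tb.$$
Submultiplicativity and Markov's inequality give
$$\mu_k^\sigma\big(\kappa(k,k+l)>\theta\big)\le e^{\beta l+\Omega}\,\theta^{-s}e^{-(\beta b+1)t}\le\theta^\gamma .$$
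So $\|\kappa(k,k+l)\|_{L^\gamma}\le2\theta$. Conditioning on these $l$ unitaries in Eq. (S12) yields
$$\bar\Lambda\le l+2\theta e^{\beta r}\bar\Lambda=l+\bar\Lambda/2.$$
With Eq. (S13) this gives $\bar\Lambda\le e^{C\beta}+C\log\bar\Lambda$. Hence $\bar\Lambda\le e^{C\beta}$, and then $\Omega\le C\beta$. ∎

Define $\varpi_j(\sigma;\omega)=e^{-\beta\mathcal L_{>j}(\sigma;\omega)}/\max z_j$. Lemma 7 has three consequences for $\mu$, all uniform in the conditioning.

- **(P1)** Given $U_{\le j}$, the density of $U_{>j}$ is within a factor $e^{\pm C\beta}$ of $\varpi_j(\sigma_j;\cdot)$. The density of the next $b+r$ or fewer unitaries is within $e^{\pm C\beta}$ of one.
- **(P2)** Given $U_{\le j}$, each fixed moment of $\Lambda_j$ is at most $e^{C\beta}$.
- **(P3)** For $j\ge k-1$, the laws of $(\sigma_{j+b},U_{>j+b})$ given two values of $U_{\le k}$ differ in total variation by at most $\varepsilon_{j-k}:=C\exp[-(j-k)e^{-C\beta}]$.

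For (P3), note that the tuples $(\sigma_{i-r},U_{i-r+1},\dots,U_i)$ form a Markov chain. Each tuple determines $\sigma_i$ and the conditional law of $U_{>i}$. By (P1) and Lemma 5(c), the law of the tuple $b+r$ steps later is at least $e^{-C\beta}\,\pi\otimes\mathrm{Haar}$, whatever the past. Doeblin's coupling argument gives (P3).

### C. The Poincaré inequality

Consider a window $\mathcal I=\{j+1,\dots,j'\}$ of length at most $b+1$. Fix the unitaries $\alpha$ to its left and $\omega$ to its right, and put $\Lambda=\Lambda_{j'}(\omega)$. For blocks $u,u'$ on $\mathcal I$, write $u\sim u'$ if both lie within distance $2/\Lambda$ of a single set $\mathcal F(\sigma_j(\alpha),\sigma')$.

**Lemma 8.** *With $\alpha$ and $\omega$ suppressed from the notation,*
$$\iint_{u\sim u'}\big(f(u)-f(u')\big)^2\mu(u)\,du\,du'\le e^{C\beta}\Lambda^C\int\|\nabla_{\mathcal I}f\|^2\mu(u)\,du .$$

*Proof.* Take a $1/\Lambda$-net of the space of blocks, with at most $C\Lambda^C$ points. For a nonempty set $\mathcal F=\mathcal F(\sigma_j(\alpha),\sigma')$, consider the balls of radius $3/\Lambda$ about the net points within $1/\Lambda$ of $\mathcal F$. They cover the $2/\Lambda$-neighborhood of $\mathcal F$. By Lemma 6, any two of them are joined by a chain of such balls in which consecutive balls share at least a fraction $1/C$ of their volume.

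Apply the ordinary Poincaré inequality on each ball, and compare averages along the chain. For any two of these balls $\mathsf B,\mathsf B'$, this gives
$$\int_{\mathsf B}\int_{\mathsf B'}\big(f(u)-f(u')\big)^2du\,du'\le C\Lambda^C\int_{\text{chain}}\|\nabla_{\mathcal I}f\|^2du .$$
On the chain, the outgoing state stays within $C/\Lambda$ of $\sigma'$, so $\mathcal L_{>j'}$ varies by at most $C$. At most $b+r$ other terms depend on the window. Hence $\mu(u)$ varies by a factor of at most $e^{C\beta}$ on the chain, and we may insert it on both sides at this cost. Finally, sum over the at most $C\Lambda^C$ pairs of balls that arise from some $\mathcal F$. ∎

Let $f$ be a smooth function of $U_1,\dots,U_n$, and put $f_k=\mathbb E_\mu[f\,|\,U_{\le k}]$. Then
$$\mathrm{Var}_\mu f=\sum_{k=1}^n\mathbb E_\mu\mathrm{Var}(f_k\,|\,U_{<k}).\tag{S14}$$
Fix $k$ and $U_{<k}$, and let $\mu'$ be the conditional law. Under $\mathbb E_{v,v'}$, let $x$ and $y$ be independent samples of $\mu'$ conditioned on $x_k=v$ and $y_k=v'$.

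*The hybrids.* Put $w^{k-2}=y$. For $k-1\le j\le n$ define
$$w^j=(x_{\le j},\ \xi_j,\ y_{>j+b}).$$
Here $\xi_j$ is uniform in the ball of radius $1/\Lambda_{j+b+1}(y)$ about a measurably chosen bridge to $\sigma_{j+b}(y)$. The $\xi_j$ are independent given $x$ and $y$. The increments $\mathcal D_j=f(w^{j+1})-f(w^j)$, for $k-2\le j<n$, sum to $f(x)-f(y)$.

The configurations $w^j$ and $w^{j+1}$ differ only on the window $\mathcal I_j=\{\max(j+1,k),\dots,j'\}$, where $j'=j+b+1$. Write them as $(\alpha,u,\omega)$ and $(\alpha,u',\omega)$. Put $\Gamma_j=\Lambda_{j'+1}(y)$, so that $\Lambda_{j'}(y)\le2\Gamma_j$ by Eq. (S12). With exact bridges, both blocks would map the incoming state to $\sigma_{j'}(y)$. Hence $u\sim u'$.

*Their law.* Let $v$ and $v'$ each have the law of $U_k$ under $\mu'$, and let them be either independent or equal. We claim that in both cases the density of $(\alpha,u,u',\omega)$ is at most
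$$e^{C\beta}\,\Gamma_j^C\,\mu'(\alpha,u,\omega).\tag{S15}$$
Each perturbed bridge that occurs in $u$ or $u'$ has conditional density at most $C\Gamma_j^C$. For $j=k-2$ this proves the claim, because $(\alpha,u,\omega)=y$ has law $\mu'$.

For $j\ge k-1$ we have $u=(\xi_j,y_{j'})$ and $u'=(x_{j+1},\xi_{j+1})$. Condition on $x$ and $y_{\le j+b}$. By (P1), the density of $(y_{j'},\omega)$ is at most $e^{C\beta}\varpi_{j'}(\sigma_{j'}(y);\omega)$. The states $\sigma_{j'}(y)$ and $\sigma_{j'}(\alpha,u)$ differ by at most $C/\Lambda_{j'}(\omega)$. So the density of $(u,\xi_{j+1},\omega)$ is at most
$$e^{C\beta}\,\Gamma_j^C\,\varpi_{j'}(\sigma_{j'}(\alpha,u);\omega).$$
This bound depends on the conditioning only through $\alpha$, and by (P1) it is at most $e^{C\beta}\Gamma_j^C\mu'(u,\omega\,|\,\alpha)$. Given $\alpha$, the remaining variable $x_{j+1}$ has density at most $e^{C\beta}$. This proves Eq. (S15).

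Combining Eq. (S15) with Lemma 8, we find an exponent $\gamma=\gamma(d,D,r)$ such that, in both cases,
$$\mathbb E\big[\mathcal D_j^2\,\Gamma_j^{-\gamma}\big]\le e^{C\beta}\,\mathbb E_{\mu'}\|\nabla_{\mathcal I_j}f\|^2 .\tag{S16}$$

*Summation.* Since $\mathbb E_{v,v}[f(x)-f(y)]=0$,
$$f_k(v)-f_k(v')=\sum_j(\mathbb E_{v,v'}-\mathbb E_{v,v})\,\mathcal D_j .$$
For $j\ge k-1$, the pair $(\mathcal D_j,\Gamma_j)$ depends on $y$ only through $(\sigma_{j+b}(y),y_{>j+b})$. By (P3), its laws under the two expectations differ by at most $\varepsilon_{j-k}$ in total variation. The same bound is trivial for $j=k-2$. Hölder's inequality with exponents $2,4,4$, together with (P2) for $\Gamma_j^{2\gamma}$, gives
$$\big|(\mathbb E_{v,v'}-\mathbb E_{v,v})\mathcal D_j\big|\le e^{C\beta}\varepsilon_{j-k}^{1/4}\Big((\mathbb E_{v,v'}+\mathbb E_{v,v})\big[\mathcal D_j^2\Gamma_j^{-\gamma}\big]\Big)^{1/2}.$$
We have $\sum_{i\ge-2}\varepsilon_i^{1/4}\le e^{C\beta}$. Sum over $j$, square, use the Cauchy–Schwarz inequality, and average over independent $v,v'$. Equation (S16) then yields
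$$\mathrm{Var}(f_k\,|\,U_{<k})\le e^{C\beta}\sum_{j\ge k-2}\varepsilon_{j-k}^{1/4}\,\mathbb E_{\mu'}\|\nabla_{\mathcal I_j}f\|^2 .$$
Insert this in Eq. (S14). Each $\mathcal I_j$ is contained in $\{j+1,\dots,j+b+1\}$, so every site receives total weight at most $e^{C\beta}$. This proves Eq. (9).

### D. From mixing to optimization

Take a minimizer of $\mathcal L_l$ and divide the chain into periods of $b+\lceil\beta\rceil$ sites. In each complete period, replace the last $b$ unitaries by a bridge to the minimizer's own bond state. This changes at most $b+r$ terms per period, so the loss rises by at most $Cn/\beta$.

Now perturb every unitary by at most $\beta^{-2}$. The bridges erase earlier errors, so each bond state moves by at most $C/\beta$. The loss again changes by at most $Cn/\beta$. The perturbed configurations have Haar measure at least $e^{-Cn\log2\beta}$. This bounds the partition function from below, and gives
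$$\mu\big(\mathcal L_l>\min\mathcal L_l+\epsilon n\big)\le e^{-\beta\epsilon n+Cn\log2\beta}\le e^{-n}\tag{S17}$$
for $\beta=C'\epsilon^{-1}\log(2/\epsilon)$ with $C'$ large enough.

The first and second partial derivatives of $\mathcal L_l$ are at most $Cn$, so Lemma 1 applies with $A=Cn^2$. By Lemma 1(a) and Markov's inequality, the part of $\nu_1$ on which $d\nu_1/d\mu>e^{4(H+1)/p}$ has mass at most $p/4$. The density of the remaining part has $L^2(\mu)$ norm at most $e^{4(H+1)/p}$. By Eq. (9), its deviation from its mean decays at rate at least $e^{-C\beta}$.

Therefore $\nu_t$ is within $p/2$ of $\mu$ in total variation for all $t\ge1+T$, where $T=8e^{C\beta}(H+1)/p$. Apply Lemma 1(c) with $\epsilon'=p/2$, and take $N=\lceil(1+T)/\eta\rceil$. Together with Eq. (S17), this gives Eq. (10) and proves Theorem 2. ∎
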